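# Sequential Batch Learning in Smoothed MDPs with a Linear Optimal Q-Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning in which only the optimal action-value function $Q^\star$ is assumed to be linear in $d$ known features. With horizon $H$, this problem needs $2^{\Omega(d\wedge H)}$ episodes in the worst case. We ask whether it stays hard when the features carry a small Gaussian perturbation, as in the smoothed analysis of greedy contextual bandits.

We show that it does not. A pure-exploitation algorithm with $H+\lceil\log_2T\rceil$ batches has regret polylogarithmic in the number of episodes $T$ and in the number of actions. The bound is polynomial in $d$, $H$, the inverse perturbation size and the inverse parameter norm. It requires no Bellman completeness, uniform action gap or simulator, and the algorithm makes one linear optimization per step.

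We also give nearly matching bounds on the price of fewer batches. With $M$ batches, learning costs a factor $\exp(\tilde\Theta(H/M))$, and the lower bound holds even with known transitions. Finally, we show that polynomial dependence on the perturbation size and on the parameter norm is unavoidable.

## 1 Introduction

Many personalized decisions unfold in stages. A patient receives several lines of therapy, a customer sees several offers in one session, and each choice changes the situation in which the next is made. The possible situations are too numerous to tabulate, so the decision maker describes them by features and fits a value function.

Theory for linear value functions falls into two groups. The first assumes that linear functions are closed under Bellman backups and obtains polynomial regret (Jin et al., 2020; Zanette et al., 2020). Closure is restrictive, and adding one feature can destroy it. The second assumes only that $Q^\star$ is linear, which is the direct analogue of a linear contextual bandit. Here the main results are negative. Exponentially many samples are needed (Weisz et al., 2021), even with a constant action gap (Wang, Wang and Kakade, 2021) or with few actions (Weisz et al., 2022). There are computational barriers as well (Kane et al., 2022).

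These lower bounds rely on carefully placed features, whereas real individuals vary in unplanned ways. In bandits, such variation makes greedy decisions sufficient (Kannan et al., 2018), even when the model is refitted only a few times (Han et al., 2020). Both properties matter when experimentation and redeployment are costly. This raises the question we answer: *does random variation in the features make a linear $Q^\star$ learnable, and how many batches does learning then take?*

### 1.1 Related Prior Work

Known polynomial guarantees for a linear $Q^\star$ need additional structure, such as deterministic systems (Wen and Van Roy, 2013) or a linear $V^\star$ (Du et al., 2021). Others need a uniform action gap together with a simulator or state revisiting (Du et al., 2020; Li et al., 2021).

The closest online results are those of Du et al. (2019) and Wang, Wang and Kakade (2021). They regress on Monte Carlo returns, as we do, under a uniform gap and a low-variance or hypercontractivity condition. Their bounds are polynomial in the inverse of the smallest gap, and the infimum of the gaps is zero for Gaussian features. Well-conditioned features alone do not prevent exponential error amplification offline (Wang, Foster and Kakade, 2021).

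Greedy bandit algorithms have been analyzed by Kannan et al. (2018), Sivakumar et al. (2020), Bastani et al. (2021) and Raghavan et al. (2023). Civitavecchia and Papini (2025) extend this line to linear MDPs with diverse features, where closure holds. To our knowledge, the smoothed question has remained open under $Q^\star$-realizability alone.

Huang et al. (2022) and Zhang et al. (2022) prove $\tilde\Omega(H)$ batch lower bounds for linear and tabular MDPs. In those problems the learner must discover how to reach informative states. Our lower bound holds although the transitions are known and every greedy policy excites every feature direction at every step.

### 1.2 Our Contributions and Related Work

We make three contributions. First, we give a computationally efficient greedy algorithm with polylogarithmic regret. Second, we bound the regret from above and below for every number of batches (Theorem 1). Third, we show that the problem becomes exponentially hard again if either the perturbation or the parameter norm is exponentially small (Theorem 2).

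Our starting point is the batched pure-exploitation analysis of Han et al. (2020). They show that selecting the best of $K$ Gaussian vectors costs only a factor $\log K$ in the conditioning of the design. They also show, for centered Gaussian contexts, that greedy regret is quadratic in the estimation error. We use the quadratic bound for a different purpose: the regret of later steps is the *bias* in the regression of earlier steps, so a quadratic bound stops errors from growing along the horizon.

Fast rates under margin conditions also appear in Farahmand (2011), Hu et al. (2021) and Duan and Wainwright (2024). Training steps from last to first follows Bagnell et al. (2003), and quadratic convergence of policy iteration goes back to Puterman and Brumelle (1979). Our lower bounds use the device of Weisz et al. (2021), in which actions are guesses of a hidden, nearly orthogonal vector. We add a chain of such vectors that can be uncovered only a few at a time.

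## 2 Problem Formulation

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. The letters $c,C$ denote positive universal constants that may change between occurrences. The standard Gaussian density, distribution function and upper tail are $\phi$, $\Phi$ and $\bar\Phi$. A variable $Z$ is $\nu$-sub-Gaussian if $\mathbb Ee^{tZ}\le e^{\nu^2t^2/2}$ for all $t$. For $K,T\ge2$, let
$$\ell=\log(eK),\qquad \iota=d+\log(2HT).$$

### 2.2 Decision Procedure and Reward Structures

The learner plays $T$ episodes of an unknown MDP with horizon $H$ and an arbitrary state space. At step $h$ it sees a state $s_h$ with features $x(s_h,a)\in\mathbb R^d$, $a\in[K]$, and chooses $a_h$. We write $x_h=x(s_h,a_h)$. Given $(s_h,a_h)$, the reward $r_h$ and the next state are independent, and $r_h$ minus its mean is $1$-sub-Gaussian. The optimal value functions are $Q_h^\star$ and $V_h^\star$, with $V^\star_{H+1}=0$.

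**Assumption 1.** There are unknown vectors $\theta_h$ with $0<\Delta\le\|\theta_h\|\le1$ such that $Q_h^\star(s,a)=x(s,a)^\top\theta_h$ for all $h,s,a$.

The *greedy policy* for $(w_1,\dots,w_H)$ plays the smallest maximizer of $x(s_h,a)^\top w_h$.

### 2.3 Sequential Batch Learning

We use the protocol of Han et al. (2020). An $M$-batch algorithm fixes in advance a partition of the episodes into at most $M$ consecutive batches. Its actions may depend on internal randomness, on all states and actions so far, and on the rewards of completed batches.

### 2.4 Performance Metric: Regret

**Definition 1.** Let $D_h=V_h^\star(s_h)-Q_h^\star(s_h,a_h)\ge0$. The regret $R_T$ is the sum of $D_h$ over all steps of all episodes.

By telescoping, $\mathbb ER_T$ is the expected total reward lost against an optimal policy.

### 2.5 Worst-Case Features versus Smoothed Features

We carry the perturbation model of Kannan et al. (2018) over to MDPs.

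**Assumption 2.** Given $(s_{h-1},a_{h-1})$, or unconditionally if $h=1$, the array $(x(s_h,a))_{a\in[K]}$ has the law of $(\mu_a+\sigma g_a)_{a\in[K]}$. The array $(\mu_a)$ has an arbitrary distribution with $\|\mu_a\|\le1$. The $g_a$ are independent $\mathcal N(0,I_d)$ vectors, independent of $(\mu_a)$. We normalize so that $0<\sigma^2\le1/(d+\ell)$.

The learner does not see $\mu_a$ and $g_a$ separately. Rewards and later transitions may depend on both. As in the bandit model, the perturbation is part of the environment, and Assumption 1 concerns the perturbed features.

**Example 1.** Take any MDP satisfying Assumption 1 with features of norm at most one. Attach fresh vectors $g_a$ to each visited state and add $\sigma g_a$ to its features. This raises the expected maximum score at step $h+1$ by some $c_h(s,a)\in[0,\sigma\sqrt{2\log K}]$. Adding $\sigma g_a^\top\theta_h-c_h(s,a)$ to the reward restores the Bellman equation. Thus every such instance has a nearby smoothed version.

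### 2.6 Intuition of Technical Results

Let $\varepsilon_h$ be the error in estimating $\theta_h$, and let $\Gamma\asymp\sqrt\ell/\sigma$. Greedy data are well conditioned, so least squares turns a bias $b$ in the targets into a parameter error of at most $\Gamma b$.

One-step Bellman targets have bias of order $\varepsilon_{h+1}$. This gives only $\varepsilon_h\lesssim\Gamma\varepsilon_{h+1}$, and a factor $\Gamma^H$ overall. If the target is instead the realized return, its bias is the regret of the later steps. An error $\varepsilon$ changes the action with probability about $\Gamma\varepsilon/\Delta$, and each change costs about $\varepsilon$. Hence
$$\varepsilon_h^{\rm new}\lesssim\text{sampling error}+\frac{\Gamma^2}{\Delta}\sum_{j>h}\varepsilon_j^2 .$$
Errors below about $\Delta/(\Gamma^2H)$ are therefore not amplified. The last step has no bias, and each fresh batch makes one more step accurate.

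## 3 Learning with Smoothed Features

### 3.1 Main Results

Fix $\Gamma=C_0\sqrt\ell/\sigma$, where $C_0$ is a sufficiently large universal constant.

**Theorem 1.**

1. Under Assumptions 1 and 2, for all $M_1\in[H]$ and $M_2\ge1$, Algorithm 1 uses at most $M_1+M_2$ batches and satisfies
$$\mathbb ER_T\le C\iota\,(2\Gamma)^{4(\lceil H/M_1\rceil-1)}\,T^{1/M_2}\left(\frac{M_1H^4\Gamma^6}{\Delta^2}+\frac{M_2H^2\Gamma^3}{\Delta}\right).$$
2. Conversely, let $H\ge C$, $d=H^3$, $K=\lfloor e^{H/6400}\rfloor^2$, $\sigma=1/(80\sqrt d)$ and $\Delta=1/2$. For every $M$-batch algorithm, some MDP satisfying Assumptions 1 and 2 has
$$\mathbb ER_T\ge c\min\{HT,\,2^{cH/M}\}+c\,\sigma T^{1/M}.$$
This holds even if the algorithm is given the transition kernel.

For $M\ge2$, dividing the batches between the two phases gives an upper bound of $((2\Gamma)^{4H}T)^{3/M}$ times a polynomial. Statement 2 shows that both an exponential in $H/M$ and a power $T^{1/M}$ must appear.

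**Corollary 1.** With $H+\lceil\log_2T\rceil$ batches, pure exploitation achieves
$$\mathbb ER_T=O\!\left((d+\log HT)\left(\frac{H^5\log^3K}{\sigma^6\Delta^2}+\frac{H^2\log^{3/2}K\,\log T}{\sigma^3\Delta}\right)\right).$$
On the class in Statement 2, guaranteeing regret at most $P$, where $2\le P<cHT$, requires $\Omega((H+\log T)/\log(HP))$ batches.

### 3.2 A Sequential Batch Monte Carlo Algorithm

**Algorithm 1.**

*Grid choice.* Set
$$L=\lceil H/M_1\rceil,\quad A=(2\Gamma)^{L-1},\quad \beta=\lceil T^{1/M_2}\rceil,\quad n_0=\lceil16\beta A^4\Gamma^6H^3\iota/\Delta^2\rceil .$$
Batch $m$ has $n_m=n_0$ episodes if $m\le M_1$, and $n_m=n_0\beta^{m-M_1}$ otherwise. Stop after $T$ episodes.

*Initialization.* Set $w_1=\dots=w_H=0$.

*For $m=1,2,\dots$:*

1. Play the greedy policy for $(w_h)$ throughout batch $m$.
2. Set $f_m=H-(m-1)L$. For $h=H,\dots,1$, compute $w_h'$ by least squares on $x_h$, using only batch $m$, with target
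$$y_h=\begin{cases}r_h+\max_a x(s_{h+1},a)^\top w'_{h+1}&\text{if }f_m-L<h<f_m\quad\text{(one-step)},\\ r_h+\dots+r_H&\text{otherwise}\quad\text{(Monte Carlo)}.\end{cases}$$
3. Replace $(w_h)$ by $(w'_h)$.

When $M_1=H$, every target is a Monte Carlo return. The algorithm then needs one linear optimization over the actions and $O(d^2)$ further operations per step, plus $H$ linear solves per batch. The values of $\sigma$ and $\Delta$ enter only through the batch sizes.

### 3.3 Regret Analysis for the Upper Bound

The analysis rests on two lemmas, proved in Appendix C. Part (a) of the first is the inequality behind the small-ball lemma of Han et al. (2020). Part (b) extends their quadratic regret bound to arbitrary means.

**Lemma 1.** Let $x_a=\mu_a+\sigma g_a$ be as in Assumption 2. Fix $w\in\mathbb R^d$, and let $I$ be the smallest maximizer of $w^\top x_a$.

(a) For every unit vector $v$ and every $u>0$, $\ \mathbb P(|v^\top x_I|\le u)\le12\sqrt\ell\,u/\sigma$.

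(b) For every $\theta\ne0$, $\ \mathbb E[\max_a\theta^\top x_a-\theta^\top x_I]\le\Gamma\|w-\theta\|^2/\|\theta\|$.

**Lemma 2.** Play the greedy policy for fixed $(w_h)$ for $n\ge\Gamma\iota$ episodes, and compute $(w'_h)$ as in Algorithm 1. Put $\varepsilon_h=\|w_h-\theta_h\|$, $\varepsilon'_h=\|w'_h-\theta_h\|$ and $\eta=\sqrt{H\iota/n}$. With probability at least $1-T^{-2}$, every Monte Carlo step satisfies
$$\varepsilon'_h\le\Gamma\eta+\frac{\Gamma^2}{\Delta}\sum_{j>h}\varepsilon_j^2,\tag{1}$$
and every other step satisfies
$$\varepsilon'_h\le\Gamma(\eta+\varepsilon'_{h+1}).\tag{2}$$

Inequality (2) makes $L-1$ additional steps accurate at the price of a factor $A$. Inequality (1) removes that factor in the next batch, so it does not compound. Appendix B gives the induction.

### 3.4 Regret Analysis for the Lower Bound

*Proof of Theorem 1, Statement 2.* We prove the two terms on separate families. Their maximum is at least half their sum. All reward noise is standard Gaussian.

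**Construction.** Let $N=\lfloor e^{H/6400}\rfloor$. Choose unit vectors $v_1,\dots,v_N\in\mathbb R^H$ with $|\langle v_i,v_j\rangle|\le1/40$ for $i\ne j$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound.

View $u\in\mathbb R^{H^2}$ as $H$ blocks of length $H$. Let $[w;u]$ be obtained by putting the block $w$ in front of $u$ and dropping the last block. Define isometries $U_j:\mathbb R^{H^2}\to\mathbb R^d$ by $U_ju=v_j\otimes u$, so that $U_i^\top U_j=\langle v_i,v_j\rangle I$. Let $\Pi$ be the projection onto the centered ball of radius $1/20$.

Draw secret keys $k_1,\dots,k_{H+1}$ independently and uniformly from $[N]$, and set
$$\psi_0=0,\qquad\psi_h=[v_{k_h};\tfrac12\psi_{h-1}],\qquad\theta_h=\tfrac12U_{k_{h+1}}\psi_h .$$
Thus $\psi_h$ holds key $k_i$ with weight $2^{i-h}$ for each $i\le h$, and $1/2\le\|\theta_h\|\le0.58$.

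Actions are pairs $(i,j)\in[N]^2$, and a state is its feature array. After the learner selects a feature vector $z$, the next state is smoothed around
$$\mu_{(i,j)}(z)=U_j\big[\tfrac12v_i;\ 2\Pi(U_i^\top z)\big].$$
The first state uses $z=0$. These means have norm at most $0.51$ and do not depend on the keys. Since the last block of $\psi_{h-1}$ is zero,
$$\theta_h^\top\mu_{(i,j)}(z)=\langle v_j,v_{k_{h+1}}\rangle\Big(\tfrac14\langle v_i,v_{k_h}\rangle+\tfrac12\langle\psi_{h-1},\Pi(U_i^\top z)\rangle\Big).\tag{3}$$

The last term in parentheses is at most $0.03$ in absolute value. The *correct* action $(k_h,k_{h+1})$ therefore has mean score at least $0.22$, and every other action has mean score at most $0.04$. Score differences have variance at most $\sigma^2$. Summing their expected positive parts shows that the expected maximum score exceeds the correct action's mean score by some
$$0\le\delta_h(z)\le Ke^{-1/(72\sigma^2)}\le Ke^{-d}.$$

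Define the mean reward at step $h$ as $\theta_h^\top z$ minus the expected maximum score at step $h+1$, taken to be zero for $h=H$. Assumption 1 then holds by backward induction. With $y=U_{k_{h+1}}^\top z$, equation (3) gives
$$\bar r_h(z)=-\tfrac14+\tfrac12\langle\psi_h,y-\Pi y\rangle-\delta_{h+1}(z)\quad(h<H),\qquad\bar r_H(z)=\tfrac12\langle\psi_H,y\rangle.\tag{4}$$

Call a state *regular* if $\|\sigma g_a\|\le1/40$ for all $a$. This fails with probability at most $Ke^{-d/2}$. In a regular state:

- every feature vector has norm at most one;
- every incorrect action has $D_h\ge1/8$;
- if the action $(i,j)$ has $j\ne k_{h+1}$, then $\|y\|\le1/20$, so $y=\Pi y$.

**A simulated run.** Let $L=\lfloor H/(2M)\rfloor$ and $f_m=H-(m-1)L$, so that $f_m\ge H/2$ for $m\le M+1$. Run the algorithm with the following mean rewards in batch $m$.

- For $h<f_m$, use $-1/4$.
- For $h\ge f_m$, use (4) without $\delta_{h+1}$, and set to zero the blocks of $\psi_h$ that hold keys $k_i$ with $i\le f_{m+1}$.

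The simulated reward functions of batch $m$ involve only keys with index above $f_{m+1}$. By induction, the states and actions of batch $m$ are independent of $k_1,\dots,k_{f_m}$. Hence, at each step $h<f_m$, the event $j=k_{h+1}$ has probability $1/N$.

**Coupling.** Give the real and simulated runs the same keys, perturbations and internal randomness. While they agree, couple their rewards maximally.

Consider a regular state. If $h<f_m$ and $j\ne k_{h+1}$, the two means differ by at most $Ke^{-d}$. If $h\ge f_m$, the deleted blocks have total norm at most $2\cdot2^{-L}$, so the means differ by at most $2^{-L}+Ke^{-d}$. The total variation distance between unit-variance Gaussians is at most the difference of their means. For large $H$, the first disagreement therefore occurs in a given episode with probability at most
$$H\big(N^{-1}+2Ke^{-d/2}+2^{-L}\big)\le p:=CH\,2^{-cH/M}.$$

Take an episode $t$ with $(t-1)p\le1/2$. With probability at least $1/2$, the runs agree on all earlier episodes. They then also agree on the states and actions of episode $t$, whose rewards are not yet visible. So for each $h<H/2$, the real run plays an incorrect action in a regular state with probability at least $1/2-1/N-Ke^{-d/2}\ge1/4$. Averaged over the keys,
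$$\mathbb ER_T\ge cH\min\{T,1/(2p)\}\ge c\min\{HT,2^{cH/M}\}.$$

**The term $\sigma T^{1/M}$.** This part adapts the geometric regret identity of Han et al. (2020). Let all means $\mu_a$ be zero, let $\theta_h=e_1$ for $h\ge2$, and let $\theta_1=\theta^\pm=e_1\cos\alpha\pm e_2\sin\alpha$. Let $\kappa\ge1/2$ be the expected maximum of $K$ independent standard Gaussians. The mean rewards $x_h^\top\theta_h-\sigma\kappa\mathbf 1\{h<H\}$ satisfy Assumption 1.

Let $0=t_0<t_1<\cdots$ be the batch endpoints. Some $m$ has $t_m/n\ge T^{1/M}$, where $n=\max\{t_{m-1},1\}$. Set $\alpha=c/\sqrt n$. By Lemma 3 in Appendix A, the two laws of the first $t_{m-1}$ episodes have KL divergence at most $C\alpha^2n\le1/2$. By Pinsker's inequality, the laws of the learner's information before any episode $t\le t_m$ are within total variation $1/2$.

Given that information, the mean $\bar x$ of the first selected feature vector is the same under both signs. It satisfies $\|\bar x\|\le\sigma\kappa$, because no rule does better than greedy selection in any fixed direction. The two conditional regrets $\sigma\kappa-\bar x^\top\theta^\pm$ are nonnegative, and their sum is at least $2\sigma\kappa(1-\cos\alpha)\ge\sigma\alpha^2/3$. Integrating over the common part of the two laws and summing over $t\le t_m$ gives regret at least $c\sigma t_m/n$ for one sign. $\square$

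### 3.5 Extensions and Generalizations

Polynomial learnability does not require Gaussian features or exact realizability. Feature diversity and a soft margin with any fixed positive exponent suffice. The proof is in Appendix D.

**Proposition 1.** In place of Assumptions 1 and 2, suppose that $\|x(s,a)\|,\|\theta_h\|,|r_h|\le1$ and $|Q_h^\star(s,a)-x(s,a)^\top\theta_h|\le\zeta$. Suppose there are $\lambda,\gamma,\alpha>0$ such that, under every greedy policy and for all $h$ and $u>0$,
$$\mathbb E[x_hx_h^\top]\succeq\lambda I,\qquad\mathbb P\Big(\exists a:\ 0<\max_b\,(x(s_h,b)-x(s_h,a))^\top\theta_h\le u\Big)\le(u/\gamma)^\alpha .$$
Let $0<\varepsilon\le\min\{1,\frac\gamma2(\frac{\lambda}{16H})^{1/\alpha}\}$ and $\zeta\le\lambda\varepsilon/(16H)$. Run the updates of Algorithm 1 with $L=1$ for $H$ batches, each of size $n\ge CH^2\log(2dH/\delta)/(\lambda\varepsilon)^2$. With probability at least $1-\delta$, the final greedy policy is $\varepsilon$-optimal.

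## 4 Problem-Dependent Lower Bounds

Corollary 1 is polynomial in $1/\Delta$ and $1/\sigma$. Neither dependence can be made subpolynomial while the others remain polynomial, even without a batch constraint. The proof is in Appendix E.

**Theorem 2.** Let $d=H\ge C$ and $K=\lfloor e^{H/6400}\rfloor$. Consider either of the following settings:

1. $\sigma=1/(80\sqrt d)$ and $\Delta=2^{1-H}$;
2. $\sigma=2^{1-H}/(80\sqrt d)$ and $\Delta=1$.

For every algorithm, even with $M=T$, some MDP satisfying Assumptions 1 and 2 has $\mathbb ER_T\ge c\min\{T,2^{cH}\}$.

In the first setting, Lemma 1(a) gives $\mathbb E[x_hx_h^\top]\succeq cd^{-2}I$ under every greedy policy. So the diversity that suffices in bandits does not suffice for a linear $Q^\star$. Wang, Wang and Kakade (2021) show that a margin alone does not suffice either. By Proposition 1, the two together do.

## 5 Conclusion

Gaussian variation in the features makes a linear $Q^\star$ efficiently learnable by pure exploitation, provided the parameter norms are at least inverse polynomial. Polylogarithmic regret takes about $H+\log T$ batches, and substantially fewer batches carry an exponential price.

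Some gaps remain. We have not optimized the polynomial factors, and the exponents in $H/M$ in our two bounds differ by a factor of order $\log\Gamma$. Our lower bounds use exponentially many actions, so the trade-off for a constant number of actions is open.

## Appendix A. Definitions and Auxiliary Results

**Lemma 3.** Under Assumption 2, $\rho=\max_a\|x_a\|$ satisfies $\mathbb P(\rho>3+t)\le e^{-t^2/2}$ for $t\ge0$. In particular, $\mathbb Ee^{\rho^2/C}\le2$, and any variable bounded in absolute value by $2\rho$ is $C$-sub-Gaussian after centering.

*Proof.* By Gaussian concentration and a union bound, $\max_a\|g_a\|\le\sqrt d+\sqrt{2\ell}+t$ except with probability $e^{-t^2/2}$. Moreover, $\sigma(\sqrt d+\sqrt{2\ell})\le\sqrt3$ and $\sigma\le1$. $\square$

**Lemma 4.** Let $X\in\mathbb R^{n\times d}$ be fixed with $X^\top X\succeq n\lambda I$, and let $Z\in\mathbb R^n$ have independent $\nu$-sub-Gaussian entries. With probability at least $1-\delta$, simultaneously for all $b\in\mathbb R^n$, the least-squares estimate $\hat\theta$ for the response $X\theta+Z+b$ satisfies
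$$\|\hat\theta-\theta\|\le(n\lambda)^{-1/2}\Big(C\nu\sqrt{d+\log(1/\delta)}+\|b\|\Big).$$

*Proof.* The matrix $P=X(X^\top X)^{-1/2}$ has orthonormal columns, and $\hat\theta-\theta=(X^\top X)^{-1/2}P^\top(Z+b)$. We have $\|P^\top b\|\le\|b\|$. Every unit projection of $P^\top Z$ is $\nu$-sub-Gaussian, so a union bound over a $1/2$-net of the sphere bounds $\|P^\top Z\|$. $\square$

We also use the VC inequality. For a class of sets of VC dimension $V$ and $n$ i.i.d. samples, with probability at least $1-\delta$, all empirical frequencies are within $C\sqrt{(V+\log(1/\delta))/n}$ of their probabilities. This follows from Vershynin (2018, Theorem 8.3.23) and the bounded differences inequality.

## Appendix B. Proof of Theorem 1, Statement 1

Since $n_{M_1+M_2}\ge T$, at most $M_1+M_2$ batches are used. With probability at least $1-1/T$, the conclusion of Lemma 2 holds for every full batch. Put $\eta_m=\sqrt{H\iota/n_m}$. We claim that, if this conclusion has held through batch $m$, the estimates after batch $m$ satisfy
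$$\|w_h-\theta_h\|\le2A\Gamma\eta_m\qquad\text{for all }h>H-mL.\tag{5}$$

Consider batch $m$ and a step $h\ge f_m$, which uses a Monte Carlo target. If $m=1$, then $h=H$ and the sum in (1) is empty. If $m\ge2$, the claim for $m-1$ covers every $j>h$. The grid gives $\eta_{m-1}^2\le\sqrt\beta\,\eta_1\eta_m$, so
$$\frac{\Gamma^2}{\Delta}\sum_{j>h}\varepsilon_j^2\le\frac{4A^2\Gamma^3H\sqrt\beta\,\eta_1}{\Delta}\cdot\Gamma\eta_m\le\Gamma\eta_m,$$
where the last inequality is the choice of $n_0$. In both cases $\varepsilon'_h\le2\Gamma\eta_m$.

Applying (2) repeatedly gives $\varepsilon'_{f_m-i}\le(2\Gamma)^i\cdot2\Gamma\eta_m$ for $1\le i\le L-1$, whenever $f_m-i\ge1$. Since $f_m-L=H-mL$, this proves (5).

Every policy has expected regret at most $CH$ per episode, by Lemma 3. The first $M_1$ batches therefore contribute at most $CHM_1n_0$, and the failure event contributes at most $CH$.

For $m>M_1$, the bound (5) for batch $m-1$ covers every step. By Lemma 1(b), batch $m$ contributes at most
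$$n_m\cdot H\cdot\frac\Gamma\Delta(2A\Gamma\eta_{m-1})^2=\frac{4\beta A^2\Gamma^3H^2\iota}{\Delta}.$$
Summing over at most $M_2$ such batches and using $\beta\le2T^{1/M_2}$ completes the proof. $\square$

## Appendix C. Proof of Main Lemmas

### C.1 Proof of Lemma 1

Condition on $(\mu_a)$. For $t\le\sqrt{2\ell}$ use the Mills ratio bound $\phi(t)\le(1+\max\{t,0\})\bar\Phi(t)$, and for larger $t$ use $\phi(t)\le e^{-\ell}$. This gives
$$\phi(t)\le3\sqrt\ell\,\bar\Phi(t)+1/K\qquad\text{for all }t.\tag{6}$$

Let $S_a\sim\mathcal N(m_a,1)$ be independent with arbitrary means, and let $p_a$ be the probability that $S_a$ is largest. The density of the maximum on that event is $q_a(t)=\phi(t-m_a)\prod_{b\ne a}\Phi(t-m_b)$. Since $\bar\Phi(t-m_a)\prod_{b\ne a}\Phi(t-m_b)\le p_a$, inequality (6) gives
$$\sum_a\sup_tq_a(t)\le\sum_a(3\sqrt\ell\,p_a+1/K)\le4\sqrt\ell.\tag{7}$$

Next, condition on $\max_{b\ne a}S_b$ and integrate (6) over an interval of length $u$. This gives $\mathbb P(0\le S_a-\max_{b\ne a}S_b\le u)\le u(3\sqrt\ell\,p_a+1/K)$. Summing over $a$,
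$$\mathbb P(\text{the two largest }S_a\text{ differ by at most }u)\le4\sqrt\ell\,u.\tag{8}$$

*Part (a).* If $w=0$, then $I=1$ and the claim is immediate. Otherwise take $\|w\|=1$, put $S_a=w^\top x_a/\sigma$, and write $v=\alpha w+v_\perp$ with $v_\perp\perp w$. Then
$$v^\top x_I/\sigma=\alpha S_I+v_\perp^\top\mu_I/\sigma+W,$$
where $W=v_\perp^\top g_I\sim\mathcal N(0,1-\alpha^2)$ is independent of $(S_a)$. If $\alpha^2\le1/2$, the term $W$ bounds the density of this sum by $1$. Otherwise, conditioning on $W$ and using (7) bounds the density by $4\sqrt{2\ell}\le6\sqrt\ell$. Multiplying by the interval length $2u/\sigma$ proves (a).

*Part (b).* Let $\varepsilon=\|w-\theta\|$ and $D=\max_a\theta^\top x_a-\theta^\top x_I$. If $\varepsilon>\|\theta\|/2$, then $D\le2\rho\|\theta\|\le8\rho\varepsilon^2/\|\theta\|$, and Lemma 3 applies.

Otherwise write $w=\alpha\theta+e$, where $\alpha\ge1/2$, $e\perp\theta$ and $\|e\|\le\varepsilon$. The variable $Y=\max_a|e^\top x_a|\le\varepsilon\rho$ is independent of the scores $(\theta^\top x_a)$. The greedy choice gives $\alpha D\le2Y$, so $D\le4Y$. If $D>0$, the two largest scores differ by at most $4Y$. Applying (8) conditionally on $Y$,
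$$\mathbb ED\le\mathbb E\left[4Y\cdot4\sqrt\ell\cdot\frac{4Y}{\sigma\|\theta\|}\right]\le\frac{C\sqrt\ell\,\varepsilon^2}{\sigma\|\theta\|}.\qquad\square$$

### C.2 Proof of Lemma 2

The episodes in the batch are i.i.d. For each $h$ we use at most four events, each with failure probability at most $\delta=(2HT)^{-2}$. Note that $d+\log(1/\delta)\le2\iota$.

*Design.* We use the small-ball method of Koltchinskii and Mendelson (2015). Let $u=\sigma/(48\sqrt\ell)$. By Lemma 1(a), each slab $\{x:|v^\top x|\le u\}$ with $\|v\|=1$ contains $x_h$ with probability at most $1/4$. Slabs have VC dimension $O(d)$, and $n\ge C_0\iota$. Hence, except with probability $\delta$, every slab contains at most half the samples. The design matrix at step $h$ then satisfies $X^\top X\succeq(nu^2/2)I$.

*Noise.* Let $\mathcal F_j$ be the history of one episode through $(s_j,a_j)$, and let $\rho_j=\max_a\|x(s_j,a)\|$. Define
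$$\xi_j=r_j+V^\star_{j+1}(s_{j+1})-x_j^\top\theta_j,\qquad\bar D_{j+1}=\mathbb E[D_{j+1}\mid\mathcal F_j],$$
with $D_{H+1}=0$. By the Bellman equation and Lemma 3, both $\xi_j$ and $D_{j+1}-\bar D_{j+1}$ are centered and $C$-sub-Gaussian given $\mathcal F_j$.

*Monte Carlo targets.* Telescoping gives
$$\sum_{j\ge h}r_j=x_h^\top\theta_h+\sum_{j\ge h}\big(\xi_j-D_{j+1}+\bar D_{j+1}\big)-\sum_{j>h}\bar D_j.$$
The middle sum consists of martingale differences, so it is $C\sqrt H$-sub-Gaussian given $\mathcal F_h$. By Lemma 1(b), the last sum lies between $0$ and $(\Gamma/\Delta)\sum_{j>h}\varepsilon_j^2$ almost surely. Condition on $\mathcal F_h$ in every episode and apply Lemma 4 with $\lambda=u^2/2$. This proves (1).

*One-step targets.* The target equals $x_h^\top\theta_h+\xi_h+b$, where $|b|\le\rho_{h+1}\varepsilon'_{h+1}$. By Lemma 3 and the exponential Markov inequality, the sum of $\rho_{h+1}^2$ over the batch is at most $Cn$ except with probability $e^{-n}\le\delta$. Lemma 4 holds for all bias vectors at once, so it applies although $w'_{h+1}$ was fitted on the same data. This proves (2). $\square$

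## Appendix D. Proof of Proposition 1

Suppose that $\|w_j-\theta_j\|\le\varepsilon$ for all $j>h$. At such a step, the greedy action loses at most $2\varepsilon$ in the score $x^\top\theta_j$. The loss is nonzero with probability at most $(2\varepsilon/\gamma)^\alpha\le\lambda/(16H)$. Hence
$$\mathbb ED_j\le2\zeta+\frac{\lambda\varepsilon}{8H}\le\frac{\lambda\varepsilon}{4H}.$$

Let $y_h=r_h+\dots+r_H$. Telescoping and $\|x_h\|\le1$ give
$$\big\|\mathbb E[x_h(y_h-x_h^\top\theta_h)]\big\|\le\zeta+\sum_{j>h}\mathbb ED_j\le\lambda\varepsilon/4.$$

The matrix Hoeffding inequality (Tropp, 2012) states that the average of $n$ i.i.d. matrices of norm at most $B$, with at most $d$ rows and columns, is within $CB\sqrt{\log(2d/\delta')/n}$ of its mean with probability at least $1-\delta'$. Apply it to $x_h(y_h-x_h^\top\theta_h)$ with $B=H+1$, and to $x_hx_h^\top$ with $B=1$. Except with probability $\delta/H^2$, the first average has norm at most $\lambda\varepsilon/2$ and the second is at least $(\lambda/2)I$. Therefore $\|w'_h-\theta_h\|\le\varepsilon$.

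By induction and a union bound, every step $h>H-m$ has error at most $\varepsilon$ after batch $m$. After $H$ batches, the suboptimality is $\sum_j\mathbb ED_j\le\lambda\varepsilon/4\le\varepsilon$. $\square$

## Appendix E. Proof of Theorem 2

Use the vectors $v_1,\dots,v_N$ of Section 3.4, with $K=N$ and one uniform secret $k\in[N]$. Let $\Pi$ clip a scalar to $[-1/20,1/20]$. Set
$$\theta_h=2^{1-h}v_k,\qquad\mu_j(z)=\big(\tfrac12+2\Pi(v_j^\top z)\big)v_j,$$
where $z$ is the previously selected feature vector, initially zero. For now, allow the perturbation size at step $h$ to be any $\sigma_h\le1/(80\sqrt d)$.

We have $v_k^\top\mu_k\ge0.4$ and $|v_k^\top\mu_j|\le0.015$ for $j\ne k$. Define mean rewards through the Bellman equation as in Section 3.4, and add standard Gaussian noise. With $y=v_k^\top z$,
$$\bar r_h(z)=-2^{-h-1}+2^{1-h}(y-\Pi y)-\delta_{h+1}(z)\quad(h<H),\qquad\bar r_H(z)=2^{1-H}y,$$
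where again $0\le\delta_{h+1}\le Ke^{-d}$.

In the simulated run, use mean reward $-2^{-h-1}$ for $h<H$ and $0$ for $h=H$. This run is independent of $k$, so each of its actions equals $k$ with probability $1/N$. In a regular state, any other action has $|y|\le1/20$. Under the coupling of Section 3.4, the first disagreement therefore occurs in a given episode with probability at most
$$H\big(N^{-1}+2Ke^{-d/2}\big)+2^{-H}\le2^{-cH}.$$

An incorrect first action in a regular state costs at least $1/4$. Each episode $t$ with $(t-1)2^{-cH}\le1/2$ thus has expected regret at least $1/16$, averaged over $k$. This gives $\mathbb ER_T\ge c\min\{T,2^{cH}\}$.

For the first setting, take $\sigma_h=1/(80\sqrt d)$. For the second, take $\sigma_h=2^{h-H}/(80\sqrt d)$, multiply the features at step $h$ by $2^{1-h}$, and multiply $\theta_h$ by $2^{h-1}$. Rewards and values are unchanged, every parameter has norm one, and every step has perturbation size $2^{1-H}/(80\sqrt d)$. $\square$

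## References

- Bagnell, Kakade, Ng and Schneider (2003). Policy search by dynamic programming. *NeurIPS*.
- Bastani, Bayati and Khosravi (2021). Mostly exploration-free algorithms for contextual bandits. *Management Science*.
- Civitavecchia and Papini (2025). Exploration-free reinforcement learning with linear function approximation. *Reinforcement Learning Journal*.
- Du, Luo, Wang and Zhang (2019). Provably efficient Q-learning with function approximation via distribution shift error checking oracle. *NeurIPS*.
- Du, Kakade, Wang and Yang (2020). Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.
- Du, Kakade, Lee, Lovett, Mahajan, Sun and Wang (2021). Bilinear classes: a structural framework for provable generalization in RL. *ICML*.
- Duan and Wainwright (2024). Taming "data-hungry" reinforcement learning? Stability in continuous state-action spaces. *NeurIPS*.
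- Farahmand (2011). Action-gap phenomenon in reinforcement learning. *NeurIPS*.
- Han, Zhou, Hu, Blanchet, Glynn, Ye and Zhou (2020). Sequential batch learning in finite-action linear contextual bandits. arXiv:2004.06321, revised version.
- Hu, Kallus and Uehara (2021). Fast rates for the regret of offline reinforcement learning. *COLT*.
- Huang, Chen, Zhao, Qin, Jiang and Liu (2022). Towards deployment-efficient reinforcement learning: lower bound and optimality. *ICLR*.
- Jin, Yang, Wang and Jordan (2020). Provably efficient reinforcement learning with linear function approximation. *COLT*.
- Kane, Liu, Lovett and Mahajan (2022). Computational-statistical gaps in reinforcement learning. *COLT*.
- Kannan, Morgenstern, Roth, Waggoner and Wu (2018). A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*.
- Koltchinskii and Mendelson (2015). Bounding the smallest singular value of a random matrix without concentration. *IMRN*.
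- Li, Chen, Chi, Gu and Wei (2021). Sample-efficient reinforcement learning is feasible for linearly realizable MDPs with limited revisiting. *NeurIPS*.
- Puterman and Brumelle (1979). On the convergence of policy iteration in stationary dynamic programming. *Mathematics of Operations Research*.
- Raghavan, Slivkins, Vaughan and Wu (2023). Greedy algorithm almost dominates in smoothed contextual bandits. *SIAM Journal on Computing*.
- Sivakumar, Wu and Banerjee (2020). Structured linear contextual bandits: a sharp and geometric smoothed analysis. *ICML*.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*.
- Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wang, Foster and Kakade (2021). What are the statistical limits of offline RL with linear function approximation? *ICLR*.
- Wang, Wang and Kakade (2021). An exponential lower bound for linearly realizable MDPs with constant suboptimality gap. *NeurIPS*.
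- Weisz, Amortila and Szepesvári (2021). Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*.
- Weisz, Szepesvári and György (2022). TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. *ALT*.
- Wen and Van Roy (2013). Efficient exploration and value function generalization in deterministic systems. *NeurIPS*.
- Zanette, Lazaric, Kochenderfer and Brunskill (2020). Learning near optimal policies with low inherent Bellman error. *ICML*.
- Zhang, Jiang, Zhou and Ji (2022). Near-optimal regret bounds for multi-batch reinforcement learning. *NeurIPS*.
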